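# A Weight-Free Proof of NP-Completeness for Directed Network Diversion

Claude

*Autonomous unpublished manuscript*

Given a directed graph $G$ with weighted edges, a source $s$, a sink $t$, and a "diversion edge" $e'$, the directed network-diversion problem (DND) asks for a lightest minimal $s$-$t$ cut that contains $e'$. Cullenbine, Wood, and Newman prove that its decision version is strongly NP-complete, even if $G$ is acyclic and $e'$ enters $t$ or leaves $s$ (but not both). Their transformation from VERTEX COVER balances three levels of edge weights, and a second transformation reaches unit weights. We show that both devices can be dropped once every nonterminal vertex is joined to $t$. A graph with $m$ edges and vertex-cover number $\tau$ then becomes an unweighted, acyclic instance of linear size, without parallel edges, whose optimal value is exactly $2m+\tau$. The proof counts disjoint pairs of edges. After some edges are subdivided, the same count proves the NP-completeness of unweighted, vertex-deletion network diversion on undirected graphs.

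**Keywords:** network diversion; minimal cut; complexity; vertex cover; acyclic graph

## 1. INTRODUCTION

### 1.1. The Network Diversion Problem

In network diversion (Curet [3]), a "network user" plans to travel from $s$ to $t$ in a graph $G=(V,E)$, and an "interdictor" wants that trip to cross a particular edge $e'$. The interdictor deletes other edges, as cheaply as possible, so that some $s$-$t$ path survives and every surviving one uses $e'$. "DND" refers to this problem on a directed graph. "VUND" refers to the undirected variant in which vertices are deleted and the user must cross a particular vertex.

### 1.2. Complexity

On general directed graphs, the hardness of DND follows from that of finding any simple $s$-$t$ path through $e'$ (Fortune et al. [7], Yang and Park [10]). That argument says nothing when $G$ is acyclic, or when $e'$ enters $t$ or leaves $s$, because the path is then easy to find. The main complexity theorem of Cullenbine et al. [2, Theorem 2 with Corollaries 3 and 4] covers these cases: DND is strongly NP-complete even for an acyclic graph with $e'$ in either of those positions.

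This paper gives a simpler proof of that theorem, with all of its restrictions, and of its corollary for VUND [2, Corollary 5]. The only outside result used is the NP-completeness of VERTEX COVER (Karp [9]).

### 1.3. Existing Proofs

Cullenbine et al. [2] make the surviving path choose one endpoint of each edge of a VERTEX COVER instance, and they charge the interdictor once for each distinct vertex chosen. We keep their layered graph for making these choices.

Work on connectivity-preserving cuts follows a similar plan. Duan and Xu [6] transform SET COVER to an undirected vertex-deletion problem using scaled weights, and they reach unit weights by substituting cliques. Duan et al. [5, Theorem 2.4] treat directed edge deletion using unit, scaled, and infinite weights. Duan [4, Section 3.3] sketches a short embedding of the minimum-label path problem into the acyclic case. That argument needs prohibitively costly edges, and it takes the hardness itself from Hassin et al. [8]. Duan [4, Section 4] also proves hardness of a reachability-preserving cut problem on planar acyclic graphs, using three cost levels and then rescaling to make all costs positive. These papers obtain planarity or inapproximability results that we do not pursue.

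The closest relative of our counting argument appears in Chechik et al. [1, Theorem 2.1 and Corollary 2.2], who seek a "secluded" path, that is, one with few neighboring vertices. They observe that, in a layered graph, all layer vertices neighbor the path and thus contribute only a constant to its cost. Our contribution is to make an edge cut count the neighbors of a path in the same way, by joining each of them to $t$. Weights then have nothing left to do.

Section 2 defines DND precisely. Section 3 proves the main theorem, Section 4 treats vertex deletion, and Section 5 gives conclusions.

## 2. PROBLEM DEFINITION

All graphs here are free of loops and parallel edges. We write $(i,j)$ for a directed edge and $[i,j]$ for an undirected one. An *$s$-$t$ cut* in a directed graph is a set of edges that meets every directed $s$-$t$ path. It is *minimal* if none of its proper subsets does so. The weight $w(\cdot)$ of a set is the sum of its members' weights.

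DIRECTED NETWORK DIVERSION (DND)
**Given:** A directed graph $G=(V,E)$, distinct vertices $s$ and $t$, an edge $e'$ of weight 0, a positive integer weight for each other edge, and a positive integer $W$.
**Question:** Is $e'$ a member of some minimal $s$-$t$ cut of weight at most $W$? ∎

An instance is *unweighted* if every edge other than $e'$ has weight 1. We use the standard description of a solution as a cut together with a path, which also underlies Curet's integer program [3].

**Proposition 1.** *An instance of DND has answer "yes" if and only if there exist an $s$-$t$ path $P$ and an $s$-$t$ cut $E_C$, with $w(E_C)\le W$, that have exactly the edge $e'$ in common.*

**Proof.** If $E_C$ is a minimal cut containing $e'$, some $s$-$t$ path avoids $E_C\setminus\{e'\}$, and that path must use $e'$. Conversely, given $P$ and $E_C$, take any minimal cut inside $E_C$. Its weight is at most $W$, and it contains $e'$ because it meets $P$. ∎

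Such a pair can be checked in polynomial time, so DND belongs to NP.

## 3. COMPUTATIONAL COMPLEXITY FOR DND

Our starting point is the following NP-complete problem.

VERTEX COVER (Karp [9])
**Given:** An undirected graph $\bar G=(\bar V,\bar E)$ with edges $e_1,\dots,e_m$, $m\ge1$, and a positive integer $K\le|\bar V|$.
**Question:** Can at most $K$ vertices be chosen so that every edge has a chosen endpoint? ∎

### 3.1. The Role of Weights in the Existing Proof

In the construction of [2], the interdictor pays for each vertex chosen, but also pays to close each branch that the surviving path does not take. Left alone, the second expense would reward keeping extra branches open. The construction therefore makes it negligible: branches have weight 1, chosen vertices cost $3m+1$, the threshold is $K(3m+1)+3m-1$, and a third class of edges is priced above that threshold.

We make the second expense constant instead. If every branch has its own edge to $t$, then closing the branch costs one deletion, and so does leaving it open.

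### 3.2. A Proof Without Weights

**Theorem 1.** *DND is NP-complete for unweighted instances in which $G$ is acyclic and $e'=(i',t)$ with $i'\ne s$. In particular, DND is strongly NP-complete under these restrictions.*

**Proof.** Take an instance of VERTEX COVER. For each edge $e_\ell$, let "layer" $L_\ell$ consist of two new vertices, one *copy* of each endpoint of $e_\ell$. Put $L=L_1\cup\dots\cup L_m$, $L_0=\{s\}$, and $L_{m+1}=\{i'\}$. The graph $G$ has vertex set $L\cup\bar V\cup\{s,i',t\}$ and has an edge

(a) from each vertex of $L_{\ell-1}$ to each vertex of $L_\ell$, for $\ell=1,\dots,m+1$,

(b) from each copy to its original in $\bar V$, and

(c) from each vertex other than $s$ and $t$ to $t$.

Let $e'=(i',t)$ and $W=2m+K$. The construction takes polynomial time, and the ordering $L_0,\dots,L_{m+1},\bar V,t$ shows that $G$ is acyclic.

The $s$-$t$ paths through $e'$ are exactly the sequences $P=(x_0,x_1,\dots,x_m,i',t)$ with $x_\ell\in L_\ell$. Let $C(P)$ be the set of originals of $x_1,\dots,x_m$. Because $P$ picks an arbitrary endpoint of each edge of $\bar G$, every $C(P)$ is a vertex cover, and every vertex cover contains some $C(P)$. By Proposition 1, it therefore suffices to prove, for each such $P$, that

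$$\min\{\,w(E_C): E_C \text{ is an } s\text{-}t \text{ cut that meets } P \text{ only in } e'\,\}=2m+|C(P)|. \tag{1}$$

*Lower bound.* Each $y\in L\cup C(P)$ receives an edge from some vertex $x\in\{x_0,\dots,x_m\}$: take $x=x_{\ell-1}$ if $y\in L_\ell$, and take a copy of $y$ on $P$ if $y\in C(P)$. The cut leaves $P$ intact from $s$ to $x$, so it must contain $(x,y)$ or $(y,t)$. These pairs of edges are disjoint for different $y$, and none includes $e'$. Hence $w(E_C)\ge 2m+|C(P)|$.

*Upper bound.* The edges that leave the set $\{x_0,\dots,x_m,i'\}\cup C(P)$ form an $s$-$t$ cut that meets $P$ only in $e'$. This cut has $m$ edges of type (a), one into each copy that is not on $P$. It has no edges of type (b). Apart from $e'$, it has $m+|C(P)|$ edges of type (c). Its weight is thus $2m+|C(P)|$. ∎

**Corollary 1.** *Theorem 1 also holds with $e'=(s,j')$, $j'\ne t$, in place of $e'=(i',t)$.*

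**Proof.** Reverse all edges and exchange the names $s$ and $t$, as in [2]. This preserves acyclicity, weights, and minimal $s$-$t$ cuts. ∎

Minimizing (1) over $P$ shows that the constructed instance has optimal value $2m+\tau$, where $\tau$ is the size of a smallest vertex cover of $\bar G$. The graph $G$ does not depend on $K$, and it has $8m+|\bar V|+1$ edges. For comparison, the unit-weight instance in [2] is a multigraph with more than $6Km^2$ edges. Note also that $e'$ is the only edge leaving $i'$, so the same instance serves when the user must be forced through the vertex $i'$ rather than through an edge.

## 4. COMPUTATIONAL COMPLEXITY FOR VUND

An *$s$-$t$ separator* in an undirected graph is a set of vertices, excluding $s$ and $t$, that meets every $s$-$t$ path.

VERTEX DELETION FOR UNDIRECTED NETWORK DIVERSION (VUND)
**Given:** An undirected graph, distinct vertices $s$, $t$, and $v'$, weight 0 for $v'$, a positive integer weight for each other vertex, and a positive integer $W$.
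**Question:** Is $v'$ a member of some minimal $s$-$t$ separator of weight at most $W$? ∎

The proof of Proposition 1 applies with vertices in place of edges. Thus the answer is "yes" exactly when some separator of weight at most $W$ meets some simple $s$-$t$ path only in $v'$, and VUND belongs to NP.

**Theorem 2.** *VUND is NP-complete when every vertex other than $v'$ has weight 1. In particular, VUND is strongly NP-complete.*

**Proof.** Take $G$ and $W=2m+K$ from the proof of Theorem 1 and ignore edge directions. For each $y\in L$, subdivide $[y,t]$ with a new vertex $y^+$. Let $v'=i'$.

Given a vertex cover of size at most $K$, choose $P=(x_0,\dots,x_m,i',t)$ as before, with $|C(P)|\le K$. The neighbors of $\{x_0,\dots,x_m\}$ outside that set are $i'$, the $m$ copies not on $P$, the vertices $x_1^+,\dots,x_m^+$, and the vertices of $C(P)$. They form a separator of weight $2m+|C(P)|\le W$ that meets $P$ only in $i'$.

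Conversely, let a separator $V_C$ of weight at most $W$ meet a simple $s$-$t$ path only in $i'$. Let $X$ be the set of vertices that precede $i'$ on this path. These vertices remain connected to $s$ after $V_C$ is deleted, so none is adjacent to $t$, and hence $X\subseteq\{s\}\cup L$. The path therefore reaches $i'$ along edges of type (a), and $X$ meets each of $L_0,\dots,L_m$. It follows that the originals of the copies in $X$ form a vertex cover $C$.

Each vertex of $C$ is adjacent both to $t$ and to a vertex of $X$, so it lies in $V_C$. Each $y\in L$ is adjacent to a vertex of $X$ in the preceding layer, so $V_C$ contains $y$ or $y^+$. Thus $2m+|C|\le W$, which gives $|C|\le K$. ∎

## 5. CONCLUSIONS

We have reproved the theorem of Cullenbine et al. that DND is strongly NP-complete on acyclic graphs, even if the diversion edge enters $t$ or leaves $s$ (but not both). Our graph is theirs with $2m$ additional edges into $t$. Those edges eliminate the weight hierarchy, the undeletable edges, and the conversion to parallel edges, and they reduce correctness to the single identity (1). The same count yields the strong NP-completeness of VUND.

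The argument does not settle edge deletion on undirected graphs. There, a path can skip layers by passing through a vertex of $\bar V$, so it need not select a vertex cover.

## REFERENCES

[1] S. Chechik, M.P. Johnson, M. Parter, and D. Peleg, Secluded connectivity problems, arXiv:1212.6176, 2012.

[2] C.A. Cullenbine, R.K. Wood, and A.M. Newman, Theoretical and computational advances for network diversion, Networks 62 (2013), 225–242.

[3] N.D. Curet, The network diversion problem, Mil Oper Res 6 (2001), 35–44.

[4] Q. Duan, Directed reachability-preserving minimum edge cut: Approximation and planar hardness, arXiv:2606.18225, 2026.

[5] Q. Duan, H. Jafarian, E. Al-Shaer, and J. Xu, Modeling DDoS attacks by generalized minimum cut problems (also listed as "On DDoS attack related minimum cut problems"), arXiv:1412.3359, 2014.

[6] Q. Duan and J. Xu, On the connectivity preserving minimum cut problem, arXiv:1309.6689, 2013.

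[7] S. Fortune, J. Hopcroft, and J. Wyllie, The directed subgraph homeomorphism problem, Theoret Comput Sci 10 (1980), 111–121.

[8] R. Hassin, J. Monnot, and D. Segev, Approximation algorithms and hardness results for labeled connectivity problems, J Comb Optim 14 (2007), 437–453.

[9] R. Karp, "Reducibility among combinatorial problems," Complexity of computer computations, R. Miller and J. Thatcher (Editors), Plenum Press, New York, 1972, pp. 85–103.

[10] H. Yang and S. Park, A tabu search algorithm for the network diversion problem, J Mil Oper Res Soc Korea 30 (2004), 30–47.
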